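# Monetizing Edge Service at the Optimal Rate: Many Users, and Users Who Adapt to Past Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

An Edge Service Provider (ESP) offers individual prices to $N$ Mobile Users (MUs) in each of $T$ slots and observes only their payments, each at most $H$. Wang, Gao, Wang and Luo gave a policy that earns a $1/(1+\alpha)$ fraction of the ex post optimal revenue, less a loss of order $NH/\alpha^3$ times a factor that grows with the price range. We improve this theorem in two directions.

First, we reduce the loss to $O(H(N/\alpha+1/\alpha^2))$ for arbitrary nonincreasing demand curves. This is optimal up to a constant if $T\ge\alpha^{-3}$ and the price range spans a factor of at least four.

Second, we treat MUs who manage a data cap through a shadow price, and whose demand therefore depends on past prices. A guarantee of the first kind can then leave ESP with an arbitrarily small fraction of what a fixed price would really have earned. Suppose the MUs' computation per uploaded bit is bounded and their data usage is suitably Lipschitz in the shadow price. We give a policy whose regret against this counterfactual revenue is $O(H(N\sqrt{\tau T}+\tau^{1/3}(NT)^{2/3})\log T)$, where the known parameter $\tau\ge1$ is inversely proportional to the MUs' step size. This is optimal up to logarithmic factors if $T^{1/3}\lesssim\tau\lesssim T$ and the price range again spans a factor of four.

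## 1 Introduction

### 1.1 Background and Motivation

An MU who offloads computation to the network edge pays twice. ESP charges for the computation, and the uploaded input counts against a monthly data cap. Wang, Gao, Wang and Luo [1] modelled this market. They designed an online strategy for the MUs, based on a shadow price for data, and a pricing policy for ESP.

Let prices lie in $[p_{\min},\bar E]$, let $V$ be ESP's revenue, and let $V^\star$ be the ex post optimal revenue. For $\alpha\in(0,1]$, their pricing theorem [1, Theorem 3] gives

$$
\mathbb E[V]\ge\frac{V^\star}{1+\alpha}-\Phi, \tag{1}
$$

with $\Phi=O\big(NH\alpha^{-3}\ln(\alpha^{-1}\ln(\bar E/p_{\min}))\big)$. This loss is $N$ times that of a market with one MU, although ESP can try $N$ prices in each slot.

**Question 1.** *What is the smallest loss $\Phi$ for which (1) can be guaranteed?*

The proof in [1] treats the demand in a slot as a function of that slot's price alone. However, an MU who follows the online strategy of [1] carries a shadow price from slot to slot. A discount today uses up data and lowers the demand tomorrow.

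**Question 2.** *How well can ESP compete with the revenue that a fixed price would have earned, had the MUs faced it from the start?*

### 1.2 Main Results and Key Contributions

- *Optimal additive loss.* For any nonincreasing demand curves, we obtain (1) with $\Phi=O(H(N/\alpha+1/\alpha^2))$ (Theorem 1). The ratio $\bar E/p_{\min}$ disappears, and the loss improves by a further factor of order $\min\{N/\alpha,1/\alpha^2\}$. No policy does better if $\bar E\ge4p_{\min}$ and $T\ge\alpha^{-3}$ (Theorem 2).
- *Separation of the benchmarks.* On some markets with shadow-price MUs, every policy satisfying (1) with $\Phi=o(T)$ earns only an arbitrarily small fraction of the counterfactual optimum (Proposition 1).
- *Near-optimal counterfactual regret.* Under the regularity conditions of Assumption 1, we achieve regret $O(H(N\sqrt{\tau T}+\tau^{1/3}(NT)^{2/3})\log T)$ against the counterfactual optimum (Theorem 3). Both terms are necessary up to logarithms if $\bar E\ge4p_{\min}$ and $T^{1/3}\lesssim\tau\lesssim T$ (Theorem 4). This range includes step sizes of order $T^{-1/2}$, as in [1], for which the rate is $\tilde\Theta(H(NT^{3/4}+N^{2/3}T^{5/6}))$.

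Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 address the two questions, and Section 6 concludes. The appendices contain the proofs.

## 2 Literature Review

### 2.1 Online Posted Pricing

Consider one buyer per slot with value in $[1,h]$. Blum et al. [2] obtained the loss $O(\alpha^{-2}h\log h\log\log h)$, and Blum and Hartline [3] obtained $O(\alpha^{-3}h\log\log h)$. Bubeck et al. [4] obtained $\tilde O(\alpha^{-2}p^*\log h)$, where $p^*$ is the best price. Applying these results to the total demand of $N$ MUs multiplies the loss by $N$. The bound of [4] can still be smaller than ours when $p^*$ is far below the price cap.

Kleinberg and Leighton [5] proved the $T^{2/3}$ lower bound, whose construction we reuse in Theorem 2. Viewing a slot as $N$ rounds with delayed feedback, the algorithm of Zimmert and Seldin [6] gives regret $O(H((NT)^{2/3}+N\sqrt{T\log(NT)}))$. That bound has a logarithm and is not of the horizon-free form (1). Dai, Lin and Slivkins [7] reach $\tilde O(\sqrt T)$ regret by offering menus, which our model does not allow.

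Our first policy borrows the square-root regularizer of [8], its combination with entropy from [6], and price-weighted entropy from [4]. It also uses chaining for one-sided Lipschitz rewards, as in [9], [10]. Our additional step is to pay for the chaining by randomly rounding prices down.

### 2.2 Learning against Agents with Memory

The counterfactual benchmark is the policy regret of Arora, Dekel and Tewari [11]. Arora et al. [12] showed that it can conflict with ordinary regret. Proposition 1 exhibits such a conflict for the MUs of [1]. Golrezaei et al. [13] price against one budget-constrained buyer with stochastic values, whereas our inputs are adversarial.

The closest work is by Koren, Livni and Mansour [14]. They obtain regret $\tilde O(\tau^{1/3}T^{2/3})$ against a stream of buyers who wait up to $\tau$ slots, and we borrow their idea of resampling prices on a binary tree. A shadow price has no finite memory window, and we must also learn from $N$ different MUs at once.

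We further use lazy price switching, as in [15]. Hiding a signal under correlated Gaussian noise is an idea of Dekel et al. [16].

## 3 System Model

### 3.1 MU Model

We use the model of [1]. In slot $t$, MU $n$ has content volume $d\ge0$, raw data volume $r\ge0$ and computation volume $c\in[0,\bar c]$. The MU also has a continuous increasing concave utility $U$, and a continuous increasing convex local cost $E$ with slope at most $\bar E$. These quantities vary arbitrarily with $(n,t)$, are fixed in advance, and are unknown to ESP.

Given the price $p$ and a shadow price $\lambda$, the MU chooses an acquisition $x$ and an offloaded amount $z$ that solve

$$
\max_{0\le z\le x\le1}\ U(x)-E(c(x-z))-pcz-\lambda(dx+rz). \tag{2}
$$

Ties go to the largest maximizer, which exists by Appendix C. The *demand* is $D_{n,t}(p,\lambda)=cz$ and the *data usage* is $h_{n,t}(p,\lambda)=dx+rz$. Starting from $\lambda_{n,1}=0$, the shadow price follows [1, Algorithm 1]:

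$$
\lambda_{n,t+1}=\mathrm{Proj}_{[0,\pi]}\big(\lambda_{n,t}+\eta\,(h_{n,t}-q_n)\big). \tag{3}
$$

Here $\pi$ is the overage fee, $q_n$ is the data cap per slot, and $\eta$ is the step size.

### 3.2 ESP Revenue and Benchmarks

In each slot, ESP offers every MU a price in $[p_{\min},\bar E]$, where $p_{\min}>0$, and then observes the payments. A payment is at most $H=\bar E\bar c$. We write $V(\mathcal P)$ for the total revenue of a policy $\mathcal P$.

Let $D_{n,t}(p)=D_{n,t}(p,\lambda_{n,t})$ be the demand curve that ESP actually faces. The *ex post optimal revenue* is

$$
V^\star=\sup_p\mathbb E[V(p)],\qquad V(p)=\sum_{n,t}p\,D_{n,t}(p).
$$

When the curves do not depend on past prices, this is exactly the benchmark of [1].

Let $D^\circ_{n,t}(p)$ be the demand of an MU who has been offered $p$ in every slot. The *counterfactual optimal revenue* is

$$
V^\circ=\sup_p\sum_{n,t}p\,D^\circ_{n,t}(p).
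$$

In the algorithms, lemmas and proofs, we choose units with $\bar E=\bar c=1$ unless stated otherwise.

## 4 ESP Pricing against the Ex Post Optimum

The upper bound in this section needs only that each $D_{n,t}(\cdot)$ is nonincreasing, takes values in $[0,\bar c]$, and is determined before slot $t$.

### 4.1 Pricing Policy

**Price Discretization.** Fix $\epsilon=2^{-M}$ with $M\ge4$. For $0\le m\le M$, let $\mathcal K_m$ consist of the prices $p_{\min}2^{i/2^m}\le1$ with $i=0,1,\dots$, and put $\mathcal K=\mathcal K_M$. Let $[p]_m$ be $p$ rounded down to $\mathcal K_m$. If $p$ has distribution $\omega$ on $\mathcal K$, let $\omega^m$ be the distribution of $[p]_m$.

**Basic Idea.** An estimate of revenue is the true revenue plus sampling noise. We control the noise with a square-root regularizer, and the true revenue with one entropy for each level. The cost of a level is governed by the demand lost between neighbouring prices. ESP recovers that demand whenever it rounds a price down, so occasional rounding pays for the cost.

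**Policy Description.** Put $\epsilon_m=\epsilon2^{m/2}$ and $A=2(N+\epsilon^{-3/2})$, and define

$$
\psi(\omega)=\sum_{m=0}^M\frac N{\epsilon_m}\sum_{p\in\mathcal K_m}p\,\omega^m(p)\ln\omega^m(p)-2A\sum_{p\in\mathcal K}\sqrt{p\,\omega(p)}.
$$

The rounding weights are

$$
b_0=\epsilon_0+2\epsilon_1,\qquad b_m=(1+2^{-m})\epsilon_{m+1}-\epsilon_m\ \ (0<m<M),\qquad b_M=1-\epsilon_M+\epsilon.
$$

> **Algorithm 1 (Policy $\mathcal P_1$).** In each slot $t$:
>
> 1. Let $\omega_t$ maximize $\langle\omega,\sum_{s<t}\hat g_s\rangle-\psi(\omega)$ over distributions on $\mathcal K$.
> 2. Let $\mu_t(p)=\big(\sum_mb_m\omega_t^m(p)+\epsilon^2p\big)/Z$, where $Z$ normalizes.
> 3. Draw $u$ uniformly from $[0,1)$ and a uniformly random bijection $\sigma$ from the MUs to $\{0,\dots,N-1\}$. Offer MU $n$ the $(\sigma(n)+u)/N$ quantile of $\mu_t$.
> 4. Let $\hat g_t(p)$ be the total payment of the MUs offered $p$, divided by $\mu_t(p)$.

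### 4.2 Performance Analysis

We first compare the policy with each price candidate.

**Lemma 1.** *For every $p\in\mathcal K$,*

$$
\mathbb E[V(p)]\le(1+9\epsilon)\,\mathbb E[V(\mathcal P_1)]+14N/\epsilon+6/\epsilon^2 .
$$

Rounding down to $\mathcal K$ loses at most a factor $2^\epsilon\le1+\epsilon$, and $(1+\epsilon)(1+9\epsilon)\le1+11\epsilon$. This gives our first theorem.

**Theorem 1.** *For all $N$, $T$ and $p_{\min}$,*

$$
\mathbb E[V(\mathcal P_1)]\ge\frac{V^\star}{1+11\epsilon}-H\Big(\frac{14N}\epsilon+\frac6{\epsilon^2}\Big).
$$

*In particular, $\epsilon\in(\alpha/32,\alpha/16]$ gives (1) with $\Phi=O(H(N/\alpha+1/\alpha^2))$.*

Tuning $\epsilon$ to the horizon instead gives $V^\star-\mathbb E[V]=O(H(N\sqrt T+(NT)^{2/3}))$. The next theorem shows that the loss cannot be reduced.

**Theorem 2.** *Let $\bar E\ge4p_{\min}$, $\alpha\in(0,1]$ and $T\ge\alpha^{-3}$. Any policy that satisfies (1) on all markets of Section 3 has $\Phi=\Omega(H(N/\alpha+1/\alpha^2))$.*

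## 5 ESP Pricing against the Counterfactual Optimum

### 5.1 The MUs' Response to Past Prices

**Assumption 1.** There is a constant $\rho$ such that, for all $n$ and $t$:

1. $c\le\rho r$;
2. for every price $p$, the map $\lambda\mapsto h_{n,t}(p,\lambda)$ is $1/\eta$-Lipschitz on $\mathbb R$.

The first condition bounds the computation per uploaded bit. The second says that the update (3) does not overshoot. It holds, for example, if $U$ and $v\mapsto-E(cv)$ are $a$-strongly concave and $\eta((d+r)^2+r^2)\le a$.

We call

$$
\tau=\frac{\rho^2\bar E}{\eta\,\bar c}
$$

the *inertia* of the market. We assume that $\tau\ge1$ and that ESP knows $\tau$ and $T$. The step size of [1] has order $T^{-1/2}$, which gives $\tau=\Theta(\sqrt T)$ when the other parameters are constant.

A guarantee of the form (1) is not enough in such a market.

**Proposition 1.** *Fix $s\in(0,1/30]$ and $p_{\min}\le s^2\bar E$. For all large $T$, there is a one-MU market that satisfies Assumption 1 and uses the step size of [1], with the following property. Any policy with $\mathbb E[V]\ge V^\star/2-o(T)$ on these markets has $\mathbb E[V]\le(3s+o(1))V^\circ$.*

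Our second policy rests on two properties of the dynamics (3). The first is a law of demand for the total over all slots.

**Lemma 2.** *Under Assumption 1, $\sum_{t\le T}D^\circ_{n,t}(p)$ is nonincreasing in $p$.*

The second says that slowly moving prices reveal the counterfactual demand. The bound holds separately for each price, including one that is rarely offered.

**Lemma 3.** *Let Assumption 1 hold. Fix an MU $n$, a price $p$, an interval $I$ of slots, and a pseudometric $w$ on $I$. Let $|w|$ be the sum of $w(t,t+1)$ over consecutive slots of $I$. There are numbers $e_t\ge0$, independent of the offered prices, such that*

$$
\sum_{t\in I}e_t\le\tau(1+2|w|)
$$

*and the following holds for each $t\in I$. If the offered prices satisfy $|p_s-p|\le w(s,t)$ for all $s\le t$ in $I$, then the demand in slot $t$ is within $e_t$ of $D^\circ_{n,t}(p)$.*

### 5.2 Pricing Policy

**Price Discretization.** Let $K=2^M$ with $M\ge1$. The candidates are $p(k)=p_{\min}+k(1-p_{\min})/K$ for $0\le k<K$. A *group of order $j$* is a set of integers $\{i2^j,\dots,(i+1)2^j-1\}$.

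We divide time into blocks of $L=K\lceil\tau M\rceil$ slots, the last possibly incomplete. Each block has $K$ equal segments, numbered from $0$. For slots $s,t$ in one block, let $j(s,t)$ be the least order of a group containing both segment numbers.

**Basic Idea.** In each block, about half of the MUs are *probes*. Their prices move slowly, so Lemma 3 makes their payments informative. Their price distribution must stay fixed during the block, and it becomes stale. The other MUs are *followers*, whose price distribution overcorrects so that the whole population tracks the current weights.

**Policy Description.** Let $\theta=\min\{1,N/(KM)\}/(3L)$ and $\omega_t(k)\propto\exp(-\theta\sum_{s<t}\hat\ell_s(k))$. The *loss* of an MU in a slot is one minus its payment.

> **Algorithm 2 (Policy $\mathcal P_2$).** In each block, with $\bar\omega$ the value of $\omega_t$ in its first slot:
>
> 1. Make each MU a probe independently with probability $1/2$, and otherwise a follower.
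> 2. Each probe independently draws its first price index from $\bar\omega$. Between slots $t$ and $t+1$, it redraws from $\bar\omega$ conditioned on the group of order $j(t,t+1)$ containing its current index.
> 3. The followers share an index with distribution $\nu_t\propto(2\omega_t-\bar\omega)^+$, drawn afresh in the first slot. Index $k$ is kept with probability $\min\{1,\nu_{t+1}(k)/\nu_t(k)\}$. Otherwise it is redrawn in proportion to $(\nu_{t+1}-\nu_t)^+$.
> 4. Let $\hat\ell_t(k)$ be the total loss of the probes at index $k$, multiplied by $2/(N\bar\omega(k))$.

### 5.3 Performance Analysis

**Lemma 4.** *Under Assumption 1,*

$$
V^\circ-\mathbb E[V(\mathcal P_2)]\le21\big(NT/K+\tau M^2NK+\tau M^3K^2\big).
$$

For $T\ge2$, put $K_0=\min\{\sqrt{T/\tau},(NT/\tau)^{1/3}\}/\log_2T$. If $K_0\ge2$, take the largest power of two $K\le K_0$. Then $M\le\log_2T$, and each of the three terms is at most $NT/K\le2NT/K_0$. If $K_0<2$, any policy has regret at most $NT\le2NT/K_0$. This proves the next theorem.

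**Theorem 3.** *Under Assumption 1, with $\tau\ge1$ and $T\ge2$, this choice gives*

$$
V^\circ-\mathbb E[V(\mathcal P_2)]\le126\,H\Big(N\sqrt{\tau T}+\tau^{1/3}(NT)^{2/3}\Big)\log_2T .
$$

The lower bound uses only MUs who follow (2) and (3).

**Theorem 4.** *There are absolute constants $\beta,C>0$ with the following property. Let $\bar E\ge4p_{\min}$ and $CT^{1/3}\le\tau\le T/C$. For every $N$ and every policy, some market satisfying Assumption 1 with inertia $\tau$ has*

$$
V^\circ-\mathbb E[V]\ge\beta H\Big(N\sqrt{\tau T}+\frac{\tau^{1/3}(NT)^{2/3}}{\ln^{1/3}(NT)}\Big).
$$

**Corollary 1.** *If $\bar E\ge4p_{\min}$ and $\tau=\Theta(\sqrt T)$, the minimax counterfactual regret under Assumption 1 is $\tilde\Theta(H(NT^{3/4}+N^{2/3}T^{5/6}))$.*

Thus a larger population reduces the regret per MU until $N$ is about $T^{1/4}$. Beyond that size, inertia is the bottleneck.

## 6 Conclusion and Future Work

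Under the stated conditions, we determined the best additive loss against the ex post optimum up to a constant, and the best regret against the counterfactual optimum up to logarithms. Several questions remain open.

- Theorems 3 and 4 differ by logarithmic factors, and Theorem 4 does not cover $\tau\ll T^{1/3}$.
- We do not know whether a horizon-free loss, as in (1), is possible against $V^\circ$ for fixed $\tau$.
- Our MUs follow (2) and (3). MUs who deliberately mislead ESP need a different analysis.

## Appendix A: Proof of Lemma 1

Summing a geometric series gives $\sum_{p\in\mathcal K_m}p\le2^{m+1}$. Hence

$$
Z\le1+2\epsilon+\sum_{m<M}2^{-m}\epsilon_{m+1}+2\epsilon\le1+9\epsilon\le25/16 .
$$

All $b_m$ are positive and $b_M\ge13/16$. Therefore

$$
\mu_t(p)\ge\tfrac12(\omega_t(p)+\epsilon^2p)\ge\epsilon\sqrt{p\,\omega_t(p)} . \tag{4}
$$

**Part I: The potential.** Let $\Omega_t$ be the maximum value in line 1, and let $B_\psi$ be the Bregman divergence of $\psi$. The maximizer $\omega_t$ has full support, so

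$$
\Omega_{t+1}-\Omega_t=\langle\omega_t,\hat g_t\rangle+\max_\nu\{\langle\nu-\omega_t,\hat g_t\rangle-B_\psi(\nu,\omega_t)\}. \tag{5}
$$

Since $\psi\le0$, we have $\Omega_{T+1}\ge\sum_t\hat g_t(p)$ for every $p\in\mathcal K$.

The inequality $X\ln(1/X)\le mX\ln2+2^{-m}/e$ gives $\sum_pp\,\omega^m(p)\ln(1/\omega^m(p))\le m+1$. Applying Cauchy–Schwarz to the square-root term,

$$
\Omega_1\le\frac N\epsilon\sum_{m\ge0}(m+1)2^{-m/2}+2A\sqrt{2/\epsilon}\le\frac{14N}\epsilon+\frac6{\epsilon^2}.
$$

Now condition on the past, drop the index $t$, and put $g(p)=\sum_npD_{n,t}(p)$. We bound the maximum in (5) by the sum of two maxima. The first pairs $g$ with the entropy terms. The second pairs $\hat g-g$ with the square-root term.

**Part II: The true revenue.** Put $\Delta_0=g$, and $\Delta_m(p)=g(p)-g([p]_{m-1})$ for $m\ge1$. Then $|\Delta_m(p)|\le Np$ and

$$
\langle\nu-\omega,g\rangle=\sum_m\langle\nu^m-\omega^m,\Delta_m\rangle .
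$$

For $|\Delta|\le a$ and $X>0$,

$$
\sup_{Y\ge0}\{\Delta(Y-X)-a(Y\ln\tfrac YX-Y+X)\}=aX\big(e^{\Delta/a}-1-\tfrac\Delta a\big)\le\frac{X\Delta^2}a .
$$

With $a=Np/\epsilon_m$, the first maximum is thus at most $\sum_m\epsilon_m\langle\omega^m,|\Delta_m|\rangle$.

For $m\ge1$ and $p\in\mathcal K_m$, monotonicity of demand gives $\Delta_m(p)\le2^{-m}g([p]_{m-1})$. So $|\Delta_m(p)|\le-\Delta_m(p)+2^{1-m}g([p]_{m-1})$. Writing $G_m=\langle\omega^m,g\rangle$, the first maximum is at most

$$
\epsilon_0G_0+\sum_{m=1}^M\epsilon_m\big((1+2^{1-m})G_{m-1}-G_m\big). \tag{6}
$$

**Part III: The noise.** Each MU's price has distribution $\mu$, so $\mathbb E\hat g=g$. The number $J$ of MUs offered $p$ is $\lfloor N\mu(p)\rfloor$ or $\lceil N\mu(p)\rceil$. Hence $\hat g(p)\le Np+p/\mu(p)$.

Among integer variables with its mean, $J$ has the least variance. So $\mathbb E[J(J-1)]$ is at most the binomial value $N(N-1)\mu(p)^2$. By symmetry, the events that different MUs are offered $p$ are nonpositively correlated. It follows that $\operatorname{Var}\hat g(p)\le p\,g(p)/\mu(p)$.

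The divergence of $-2a\sqrt X$ is $a(\sqrt Y-\sqrt X)^2/\sqrt X$. If $\xi\sqrt X\le a/2$, maximizing a quadratic in $\sqrt Y-\sqrt X$ gives

$$
\xi(Y-X)-a(\sqrt Y-\sqrt X)^2/\sqrt X\le2\xi^2X^{3/2}/a .
$$

Take $a=A\sqrt p$, $X=\omega(p)$ and $\xi=\hat g(p)-g(p)$. The condition holds, because (4) gives $\hat g(p)\sqrt{\omega(p)}\le\sqrt p\,(N+1/\epsilon)$. Using (4) again, the second maximum has expectation at most

$$
\frac4A\sum_p\sqrt{p\,\omega(p)}\,g(p)\le\sum_p(\epsilon\,\omega(p)+\epsilon^2p)\,g(p). \tag{7}
$$

Finally, $G_M$, (6) and the right side of (7) add up to exactly $Z\langle\mu,g\rangle$. This is $Z$ times the expected revenue of the slot. Summing the expectation of (5) over $t$ proves the lemma. ∎

## Appendix B: Proof of Theorem 2

Take $c=1$, $d=r=0$, $U(x)=2x$ and a linear cost $E$ of slope $v\le1$. The MU then buys one unit exactly when $p\le v$. Unused MUs and slots have $c=0$. The guarantee (1) may be averaged over random markets, which gives

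$$
(1+\alpha)\Phi\ge\mathbb EV^\star-(1+\alpha)\mathbb EV.
$$

**Large $\alpha$.** Let $\alpha>1/128$ and use one slot. All MUs share a value with $\Pr(v\ge p)=1/(4p)$ on $[1/4,1]$. Then $\mathbb EV\le N/4$ and $\mathbb EV^\star=N(1+\ln4)/4$. Thus $\Phi\ge N(\ln4-1)/8$, which suffices. From now on let $\alpha\le1/128$.

**The term $N/\alpha$.** Use $T_1=\lfloor1/(36\alpha^2)\rfloor$ slots. In each, all MUs share a fresh uniform value in $\{1/2,1\}$, so $\mathbb EV\le NT_1/2$. A sum of $m$ independent signs has expected absolute value at least $\sqrt{m/2}$. Hence $\mathbb EV^\star\ge N(T_1/2+\sqrt{T_1}/6)$, and $(1+\alpha)\Phi\ge N\sqrt{T_1}/12$.

**The term $1/\alpha^2$.** Let $K\ge8$ be the largest multiple of four not exceeding $1/(16\alpha)$. Use one MU with independent values for $m=K^3/16$ slots.

The base distribution has atoms $v_i=(K+i)/(2K)$ for $0\le i\le K$, with $\Pr(v\ge v_i)=1/(2v_i)$. No price earns more than $1/2$ per slot under it. For $K/2<j\le K$, alternative $j$ moves the atom at $v_{j-1}$ to $v_j$. The price $v_j$ then earns at least $1/2+1/(4K)$.

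Only offers in $(v_{j-1},v_j]$ are affected. Their sale probability stays in $[1/2,2/3]$ and changes by at most $4/(9K)$. Each such offer therefore contributes at most $1/K^2$ to the relative entropy.

For some $j$, the expected number of these offers under the base distribution is at most $2m/K$. The relative entropy is then at most $1/8$. By Pinsker's inequality, the expected number under alternative $j$ is at most $m/2$.

Thus $\mathbb EV^\star-\mathbb EV\ge m/(8K)=K^2/128$. Since $\alpha\mathbb EV\le\alpha m\le K^2/256$, we obtain $\Phi=\Omega(\alpha^{-2})$. ∎

## Appendix C: Proofs of Lemmas 2 and 3

Choose the unit of data so that $\rho=1$. Then $c\le r$ and $\tau=1/\eta$. We omit the MU index.

We use Topkis's theorem [17]. If $f$ is continuous and supermodular on a compact sublattice of $\mathbb R^2$, then $f(u)-\langle a,u\rangle$ has a largest maximizer, which is coordinatewise nonincreasing in $a$. This applies to (2) with $a=(\lambda d,\ pc+\lambda r)$, because $E$ is convex. Consequently $D$ and $h$ are nonincreasing in $p$ and $\lambda$, and

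$$
|D(p,\lambda)-D(p,\lambda')|\le|h(p,\lambda)-h(p,\lambda')|. \tag{8}
$$

**Proof of Lemma 2.** Let $\Gamma(p,\lambda)$ be the value of (2) in a given slot. It is convex, and $-(D,h)$ is a subgradient. Take two points $(p,\lambda)$ and $(p',\lambda')$, and let $\Delta$ denote unprimed minus primed quantities. By convexity and the Lipschitz condition, for every $s$,

$$
\Gamma(p',\lambda')-\Delta p\,D'-(\Delta\lambda+s)h'\le\Gamma(p,\lambda+s)\le\Gamma(p,\lambda)-sh+\frac{s^2}{2\eta}.
$$

Set $s=\eta\Delta h$ and add the same inequality with the points exchanged. This standard co-coercivity argument gives

$$
\Delta p\,\Delta D+\Delta\lambda\,\Delta h\le-\eta(\Delta h)^2 .
$$

Along the trajectories of two fixed prices, it follows that

$$
(\Delta\lambda_{t+1})^2\le(\Delta\lambda_t+\eta\Delta h_t)^2\le(\Delta\lambda_t)^2-2\eta\,\Delta p\,\Delta D_t .
$$

Since $\Delta\lambda_1=0$, summing yields $\Delta p\sum_t\Delta D_t\le0$. ∎

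**Proof of Lemma 3.** Write $\lambda_t(\mathbf p)$ for the shadow price under the price sequence $\mathbf p$. We claim that, for $\delta\ge0$,

$$
p_s\ge p'_s-\delta\ \text{ for all }s<t\quad\Longrightarrow\quad\lambda_t(\mathbf p)\le\lambda_t(\mathbf p')+\delta. \tag{9}
$$

Indeed, the map $\lambda\mapsto\lambda+\eta h(p,\lambda)$ is nondecreasing. So if $\lambda\le\lambda'+\delta$ and $p\ge p'-\delta$, then

$$
\lambda+\eta h(p,\lambda)\le\lambda'+\delta+\eta h(p,\lambda'+\delta)\le\lambda'+\delta+\eta h(p',\lambda').
$$

The last step uses Topkis's theorem and $c\le r$. Projection preserves the inequality, and (9) follows by induction.

For $t\in I$, define two price sequences up to slot $t$. The low one equals $p_{\min}$ before $I$ and $\max\{p_{\min},p-w(s,t)\}$ at $s\in I$. The high one equals $1$ before $I$ and $\min\{1,p+w(s,t)\}$ at $s\in I$. Let $\lambda_t^+$ and $\lambda_t^-$ be their respective shadow prices in slot $t$, and put

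$$
e_t=h_t(p,\lambda_t^-)-h_t(p,\lambda_t^+).
$$

By (9) with $\delta=0$, both the actual and the counterfactual shadow price lie in $[\lambda_t^-,\lambda_t^+]$. By (8), the two demands differ by at most $e_t$.

Let $\gamma_t=\lambda_t^+-\lambda_t^-$. Both sequences offer $p$ in slot $t$. After that slot, their shadow prices differ by at most $\gamma_t-\eta e_t$, which is nonnegative. Passing from the sequences for $t$ to those for $t+1$ changes every price up to slot $t$ by at most $w(t,t+1)$. So (9) gives

$$
\gamma_{t+1}\le\gamma_t-\eta e_t+2w(t,t+1).
$$

The first gap is at most $1$, by (9) with $\delta=1$. Summing gives $\eta\sum_te_t\le1+2|w|$. ∎

## Appendix D: Proof of Lemma 4

Put $\ell_{n,t}(k)=1-p(k)D^\circ_{n,t}(p(k))$. These numbers are deterministic. Within a block, all expectations are conditional on the history before it. The roles, paths and probe losses of different MUs are then independent.

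**Part I: The probes.** A probe's index $\kappa_t$ has distribution $\bar\omega$. Because groups are nested, the distribution of $\kappa_t$ given $\kappa_s$ is $\bar\omega$ conditioned on the group of order $j(s,t)$ containing $\kappa_s$. Summing over the slots $s$ of the block,

$$
\sum_s\sum_k\frac{\Pr(\kappa_s=\kappa_t=k)}{\bar\omega(k)}=\sum_s\frac K{2^{j(s,t)}}\le L\Big(1+\frac M2\Big)=:\Lambda. \tag{10}
$$

Also $|p(\kappa_s)-p(\kappa_t)|\le w(s,t):=(2^{j(s,t)}-1)/K$. This $w$ is a pseudometric with $|w|\le M$. By Lemma 3, the loss of probe $n$ at index $k$ is within $e_{n,t}(k)$ of $\ell_{n,t}(k)$. Over the block, $\sum_te_{n,t}(k)\le B:=3\tau M$.

Let $S_t(k)$ be the sum of $\hat\ell_s(k)$ over earlier slots of the block. We have $\langle\bar\omega,\hat\ell_s\rangle\le2$ and $\theta L\le1/3$. By Jensen's inequality, $\sum_k\bar\omega(k)e^{-\theta S_t(k)}\in[1/2,1]$, so

$$
\bar\omega(k)e^{-\theta S_t(k)}\le\omega_t(k)\le2\bar\omega(k). \tag{11}
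$$

**Part II: Exponential weights.** The usual potential argument, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives for every $k$

$$
\sum_t\langle\omega_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(k)+\frac{\ln K}\theta+\frac\theta2\sum_t\langle\omega_t,\hat\ell_t^2\rangle .
$$

Independence gives $\mathbb E\hat\ell_t(i)^2\le1+2/(N\bar\omega(i))$. With $m=\lceil T/L\rceil$ blocks, (11) yields

$$
\mathbb E\sum_t\langle\omega_t,\hat\ell_t\rangle\le\frac1N\sum_{n,t}\ell_{n,t}(k)+Bm+\frac{\ln K}\theta+\theta T\Big(1+\frac{2K}N\Big). \tag{12}
$$

**Part III: Leaving one MU out.** Let $\omega_t^{-n}$ be computed without MU $n$'s losses from the current block. It satisfies the upper bound in (11), and also the lower bound, since omitting losses only decreases $S_t$. It is independent of MU $n$'s role and path, and it equals $\omega_t$ when $n$ is a follower.

Let $O_n(k)$ count the slots of the block in which $n$ is a probe at index $k$. Then

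$$
\omega_t(k)\ge\omega_t^{-n}(k)\,e^{-2\theta O_n(k)/(N\bar\omega(k))}\ge\omega_t^{-n}(k)-4\theta O_n(k)/N .
$$

Expand $\hat\ell_t$ over the MUs, and condition each term on the event that $n$ is a probe at $k$ in slot $t$. By (10), the conditional means of $O_n(k)$ sum over $k$ to at most $\Lambda$. Hence

$$
\mathbb E\langle\omega_t,\hat\ell_t\rangle\ge\frac1N\sum_n\Big(\mathbb E\langle\omega_t^{-n},\ell_{n,t}\rangle-2\langle\bar\omega,e_{n,t}\rangle\Big)-\frac{4\theta\Lambda}N . \tag{13}
$$

**Part IV: The actual loss.** As a probe, MU $n$ has expected loss at most $\sum_t\langle\bar\omega,\ell_{n,t}\rangle+B$ in the block.

Given the roles and the probes' paths, the followers' index has distribution $\nu_t$. Since $\|(2\omega_t-\bar\omega)^+\|_1\ge1$, it changes between consecutive slots with probability

$$
\tfrac12\|\nu_{t+1}-\nu_t\|_1\le2\|\omega_{t+1}-\omega_t\|_1\le4\theta\langle\omega_t,\hat\ell_t\rangle\le16\theta .
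$$

The block thus has at most $7$ constant-price runs in expectation. Apply Lemma 3 with $w=0$ to each run. As a follower, MU $n$ has expected loss at most $\sum_t\mathbb E\langle\nu_t^{-n},\ell_{n,t}\rangle+3B$, where $\nu_t^{-n}\propto(2\omega_t^{-n}-\bar\omega)^+$.

Coordinatewise,

$$
\tfrac12(\bar\omega+\nu_t^{-n})\le\omega_t^{-n}+\tfrac12(\bar\omega-2\omega_t^{-n})^+ .
$$

By (11), the last term vanishes at $k$ unless $Y_k>\ln2$, where $Y_k=2\theta\sum_{n'}O_{n'}(k)/(N\bar\omega(k))$. We have $\mathbb EY_k\le1/3$, and (10) gives $\sum_k\bar\omega(k)\operatorname{Var}Y_k\le2\theta^2L\Lambda/N$. Chebyshev's inequality yields

$$
\mathbb E\|(\bar\omega-2\omega_t^{-n})^+\|_1\le6\theta\Lambda/N .
$$

Combining these bounds with (13), the total expected loss per MU is at most

$$
\mathbb E\sum_t\langle\omega_t,\hat\ell_t\rangle+4Bm+7\theta\Lambda T/N .
$$

By Lemma 2, discretization costs at most $T/K$ per MU. Together with (12), the regret per MU is at most

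$$
\frac TK+5Bm+\frac{\ln K}\theta+\theta T\Big(1+\frac{2K+7\Lambda}N\Big).
$$

The last term is at most $4.5\,T/K$. Moreover, $5Bm\le15T/K+15\tau M$ and $(\ln K)/\theta\le6\tau M^2K(1+KM/N)$. Multiplying by $N$ proves the lemma. ∎

## Appendix E: Proofs of Proposition 1 and Theorem 4

### E.1 Realizing a Demand Curve

Let $\phi$ be continuous, strictly decreasing from $1$ to $0$ on a subinterval of $[0,\bar E]$, and constant on either side. Take $c=r=1$, $E'(v)=\phi^{-1}(1-v)$ and

$$
U(x)=\big(1+\bar E+d\max\{\pi,\bar E\}\big)x-x^2/2 .
$$

For $\lambda\le\max\{\pi,\bar E\}$, the solution of (2) is $x=1$ and $z=\phi(p+\lambda)$. For $\lambda\ge\bar E$, we have $z=0$, and $h$ is $d^2$-Lipschitz in $\lambda$. So Assumption 1 holds with $\rho=1$ whenever $\phi$ is $1/\eta$-Lipschitz and $d^2\le1/\eta$.

### E.2 A Threshold Market

Take $q=1$, $\eta\le\pi<1$, $d_t=1-s_t$ with $s_t\in[0,1]$, and $\phi(u)=\min\{1,(1-u)^+/\eta\}$. Before projection, the shadow price moves to $\tilde\lambda_t=\lambda_t+\eta(z_t-s_t)$.

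Put $F(\lambda)=(\lambda-\lambda^2/2)/\eta$. Let $\chi_t=1-\pi$ if $\tilde\lambda_t>\pi$, and $\chi_t=(1-\lambda_t)s_t$ otherwise. We claim that

$$
p_tz_t\le\chi_t+F(\lambda_{t+1})-F(\lambda_t)+\eta/2 .
$$

A sale requires $p_t\le1-\lambda_t-\eta z_t$. If $\tilde\lambda_t>\pi$, this gives $p_t\le1-\pi$, and $F$ does not decrease. Otherwise $F(\lambda_{t+1})\ge F(\tilde\lambda_t)\ge F(\lambda_t)+(1-\lambda_t)(z_t-s_t)-\eta/2$, and the claim follows as well.

Thus every price sequence earns at most

$$
\sum_t\chi_t+\frac1{2\eta}+\frac{\eta T}2 . \tag{14}
$$

Under the fixed price $1-\eta$, induction gives $z_1=1$ and $z_{t+1}=s_t$. That price earns at least $(1-\eta)\sum_ts_t$.

**Proof of Proposition 1.** Take $s_t=s$, $\pi=1-s^2$ and $\eta=\pi/\sqrt T$. This is the step size of [1] for $\bar d=\bar r=q=1$. We have $V^\circ\ge(1-\eta)sT$.

For $p\in[s^2,1]$, the expected number of slots with $1-\lambda_t-\eta\ge p$ is at most $V^\star/p$. Integrating over $p$ gives

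$$
\mathbb E\sum_t(1-\lambda_t)\le(s^2+\eta)T+2\ln(1/s)V^\star .
$$

By (14) and $V^\star\le2\mathbb EV+o(T)$,

$$
\mathbb EV\le(s^2+s^3)T+4s\ln(1/s)\,\mathbb EV+o(T).
$$

Since $4s\ln(1/s)\le1/2$, we obtain $\mathbb EV\le3s^2T+o(T)$. ∎

### E.3 The First Term of Theorem 4

Give all MUs the same threshold market, with $\pi=1/2$ and $\eta=1/\tau$. Divide time into blocks of $b=\lfloor\tau/8\rfloor$ slots. In each full block, let $s_t=1/2\pm1/16$ with one fresh random sign. In leftover slots, let $s_t=1/2$, so that $\chi_t\le1/2$.

A shadow price moves by at most $1/8$ within a block, and its starting value is independent of the block's sign.

- If it starts at or below $1/4$, then $\chi_t\le s_t$ throughout the block.
- Otherwise $\lambda_t\ge1/8$ throughout, so $\chi_t\le\max\{\frac12,\frac78\cdot\frac9{16}\}=\frac12$.

In both cases $\chi_t$ has conditional mean at most $1/2$. By (14), $\mathbb EV\le N(T/2+\tau/2+T/(2\tau))$.

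The fixed price $1/2-\eta$ always sells one unit. Comparing it with the price $1-\eta$ gives

$$
\mathbb EV^\circ\ge N\Big(\frac T2+\mathbb E\Big(\sum_t(s_t-\tfrac12)\Big)^+-\frac T\tau\Big)\ge N\Big(\frac T2+\frac b{32}\sqrt{\frac{\lfloor T/b\rfloor}2}-\frac T\tau\Big).
$$

Hence the worst-case regret is at least

$$
\Omega(N\sqrt{\tau T})-O(N\tau+NT/\tau). \tag{15}
$$

### E.4 The Second Term of Theorem 4

Here we use units with $\bar E=8$ and $\bar c=\rho=1$, so $p_{\min}\le2$ and $\eta=8/\tau$. By taking $C$ large, we may assume that $\eta$ is smaller, and $T$ larger, than any given absolute constant.

**Part I: The market.** Let $\phi(u)=\min\{1,e^{1-u}\}$ for $u\le6$, continued linearly to zero at $u=7$ and zero afterwards. Then $\phi(u)\le e^{1-u}$ everywhere.

Put $R=5e^{-4}$. For $\lambda\in[0,2]$, let $P(\lambda)\in(2.1,5]$ solve $Pe^{1-P-\lambda}=R$. On this interval, $P'\in[-2,-1]$ and $P+\lambda\le5$. Continue $P$ on $[2,9]$ with slope $-1/10$. Then, on $[0,9]$,

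$$
P\in[1,5],\qquad Pe^{1-P-\lambda}\le R .
$$

Define $S_0(\lambda)=\min\{\lambda,1\}R/P(\lambda)$ on $[0,9]$, and continue it with slope $1$ beyond $9$.

Split $[1,2]$ into $K$ intervals $I_1,\dots,I_K$ of length $\delta=1/K$. Let $b_j$ be the symmetric tent of height $\gamma\delta$ on $I_j$, and put $S_j=S_0+b_j$. For a small absolute constant $\gamma$, the slopes of all $S_j$ lie between two positive constants.

Group the slots into rounds of two, and let $m=N\lfloor T/2\rfloor$ count the pairs of an MU and a round. A leftover slot has no demand. Each MU has an independent noise process

$$
\xi_1=0,\qquad\xi_{i+1}=(1-\eta)\xi_i+\sigma\sqrt\eta\,G_i,\qquad\sigma^2=1/(4\ln m),
$$

where the $G_i$ are independent standard Gaussians. Let $[\xi]$ denote $\xi$ clipped to $[-1,1]$, and put $W_i=e^{[\xi_i]}$. Each $\xi_i$ has variance at most $\sigma^2$, so clipping occurs anywhere with probability at most $2/m$.

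In market $j$, take $\pi=13$ and $d=q=eS_0(13)+1$.

- The first slot of round $i$ realizes the curve $\phi(\cdot-[\xi_i])$ as in E.1.
- The second has $c=r=0$ and $U'(x)=q\,S_j^{-1}(q(1-x)/W_i)$. Its data usage is $q-W_iS_j(\lambda)$ for $\lambda\in[0,\pi]$.

Assumption 1 holds for small $\eta$, and a round acts as

$$
D_i=\phi(p_i+\lambda_i-[\xi_i]),\qquad\lambda_{i+1}=\lambda_i+\eta D_i-\eta W_iS_j(\lambda_i+\eta D_i). \tag{16}
$$

For any inputs $D_i\in[0,1]$ and $W_i\in[1/e,e]$, this update keeps $\lambda_i$ in $[0,12]$, because $S_j(0)=0$ and $S_j(12)>e$. So the projection never acts. In the market itself $\lambda_i\le9$, since demand vanishes for $\lambda_i\ge8$.

**Part II: A good fixed price.** Let $\lambda^*$ be the midpoint of $I_j$, and put $p^*=1-\lambda^*-\ln S_j(\lambda^*)$. For small $\gamma$, we have $p^*\in[2,P(\lambda^*)]$.

The function $S\mapsto S(1-\lambda^*-\ln S)$ equals $R$ at $S_0(\lambda^*)$ and has slope at least $1$ up to $S_j(\lambda^*)$. Hence $p^*S_j(\lambda^*)\ge R+\gamma\delta$.

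Under the price $p^*$, the demand at $\lambda^*$ is $W_iS_j(\lambda^*)$. The round map is nondecreasing and sends $\lambda^*$ to a point at most $\lambda^*$. So $\lambda_i\le\lambda^*$ and $D_i\ge W_iS_j(\lambda^*)$ in every round. Summing over all MUs and rounds,

$$
V^\circ\ge(R+\gamma\delta)\sum W_i . \tag{17}
$$

**Part III: The revenue of any policy.** Write $P=P(\lambda_i)$. The function $(p-P+1)e^{-p}$ is largest at $p=P$, so $(p_i-P+1)D_i\le W_iR/P$. Since $S_0\le R/P$,

$$
p_iD_i\le RW_i+(P-1)\big(D_i-W_iS_j(\lambda_i)\big)+4e\,b_j(\lambda_i).
$$

By (16), the middle term is the increment of $\eta^{-1}\int_0^\lambda(P(u)-1)\,du$, up to $O(\eta)$. Let $Q_j$ count the pairs with $\lambda_i\in I_j$. Then

$$
V\le R\sum W_i+4e\gamma\delta\,Q_j+O(N/\eta+\eta m). \tag{18}
$$

**Part IV: ESP cannot locate the tent.** Assume for now that $\eta\le\delta$. Consider an auxiliary experiment in which the demand is $\phi(p_i+y_i)$, with $y_i=\lambda_i-\xi_i$, and $y_i$ is recorded after round $i$. It coincides with the market unless clipping occurs.

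Given the record, each hypothesis $j\in\{0,\dots,K\}$ determines a trajectory $\lambda_i^j$ for each MU:

$$
\lambda^j_{i+1}=\lambda_i^j+\eta D_i-\eta\,e^{[\lambda_i^j-y_i]}S_j(\lambda_i^j+\eta D_i).
$$

Under hypothesis $j$, this is the true trajectory. Given the past, $y_{i+1}$ is then Gaussian with variance $\sigma^2\eta$ and mean $\lambda_{i+1}^j-(1-\eta)(\lambda_i^j-y_i)$.

The map $\lambda\mapsto e^{[\lambda-y]}S_j(\lambda+\eta D)$ has slopes in a fixed interval $[a,a']\subset(0,\infty)$ on $[0,12]$. Let $\iota_i$ indicate that $\lambda_i^0$ is within $\delta$ of $I_j$. The difference $\Delta_i=\lambda_i^j-\lambda_i^0$ satisfies

$$
\Delta_{i+1}=(1-\eta a_i)\Delta_i-\eta f_i,\qquad a_i\in[a,a'],\quad0\le f_i\le e\gamma\delta\,\iota_i .
$$

Taking $e\gamma\le a$ gives $|\Delta_i|\le\delta$ and $\sum_i|\Delta_i|\le\delta\sum_i\iota_i$.

Let $Q_j'=\sum\iota_i$, summed over all MUs and rounds. This is a function of the record, and $Q_j\le Q_j'$ under hypothesis $j$. Since $\sum_jQ_j'\le4m$, some $j\ge1$ has $\mathbb E_0Q_j'\le4\delta m$. For this $j$, the chain rule bounds the relative entropy of the records by

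$$
\mathbb E_0\sum\frac{(\Delta_{i+1}-(1-\eta)\Delta_i)^2}{2\sigma^2\eta}=O\Big(\frac{\eta\delta^2}{\sigma^2}\,\mathbb E_0Q_j'\Big)=O(\eta\delta^3m\ln m).
$$

Choose $K=\lceil C'(\eta m\ln m)^{1/3}\rceil$ with $C'$ a large constant. Pinsker's inequality gives $\mathbb E_jQ_j'\le m/100$. Allowing for clipping, $\mathbb EQ_j\le m/100+2$ in market $j$.

Now (17), (18) and $\sum W_i\ge m/e$ show that the worst-case regret is at least

$$
\frac{\gamma\delta m}5-O(N/\eta+\eta m)=\Omega\Big(\frac{\tau^{1/3}(NT)^{2/3}}{\ln^{1/3}(NT)}\Big)-O(N\tau+NT/\tau). \tag{19}
$$

If $\delta<\eta$, the bound (19) is nonpositive for a suitable implied constant, and it follows from (15).

Finally, the range of $\tau$ gives $N\tau+NT/\tau\le2C^{-1/2}N\sqrt{\tau T}$. Averaging (15) and (19), with $C$ large, absorbs the error terms. Both bounds are averages over markets fixed in advance, so some deterministic market attains the claimed regret. This proves Theorem 4. ∎
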